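# A Sharp Tradeoff Between Revenue and Market Share Constraints for Small Product Classes: Personalized Assortments under the Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

We study assortment optimization when each product class must receive either no demand or a prescribed minimum market share, and this share accumulates over many markets, such as customer segments, stores or categories. Each market has its own multinomial logit model and its own assortment. We ask how much revenue a polynomial-time algorithm can guarantee when every class that it carries must reach an $\alpha$ fraction of its threshold. The benchmark is the best exactly feasible policy whose purchase probability is at most $\kappa$ in every market, so $\kappa=1$ gives the overall optimum. With randomized assortments, in the limit where each class is small relative to each market, the best guarantee is exactly $\min\{1,(1-\alpha)/\kappa\}$, unless $NP=RP$. The hardness holds even with single-product classes, a common threshold and arbitrarily small preference weights. For classes of arbitrary size, we attain at least one eighth of this bound, and a fraction tending to one as $\alpha\to0$ or $\alpha\to1$ with $\kappa$ fixed. Deterministic assortments attain the same sharp bound when the classes are small and, in addition, the markets are small relative to the thresholds.

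## 1. Introduction

A vendor relationship is worth maintaining only if it generates enough volume. Zhu, Rusmevichientong and Topaloglu (2025) model this requirement with market share constraints that apply only to the product classes that the retailer carries. For one population of customers choosing under the multinomial logit model, they show that nearly optimal revenue can be obtained in polynomial time. Their solutions meet the thresholds exactly with randomized assortments, and with an arbitrarily small shortfall with deterministic assortments.

A vendor's volume, however, rarely comes from one population. It is a total over the categories in which the vendor sells, the stores that stock its products and the customer segments that see them. The assortment can differ across these markets, but the decision to carry the vendor is made once. In this paper, we study this problem and find that it has a different answer. Meeting the thresholds almost exactly rules out any substantial revenue guarantee, and for small classes we determine the exact rate at which a shortfall buys revenue.

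**Main Contributions:** Call a policy $\alpha$-feasible if each class receives either nothing or at least an $\alpha$ fraction of its threshold. Let $\mathsf{opt}(\kappa)$ be the best revenue of a 1-feasible policy whose conversion rate is at most $\kappa$ in every market. Our results concern the frontier
$$\rho^*(\alpha,\kappa)=\min\Big\{1,\frac{1-\alpha}{\kappa}\Big\}.$$

*Complexity.* Unless $NP=RP$, no polynomial-time algorithm that returns $\alpha$-feasible policies can guarantee a constant fraction of $\mathsf{opt}(\kappa)$ above $\rho^*$. In particular, the problem with exact thresholds has no constant-factor approximation. The result holds when every class is a single product with a negligible preference weight, so the difficulty does not come from packing large classes.

*Small Product Classes.* We give a randomized rounding algorithm whose guarantee tends to $\rho^*$ as the classes become small. It suffices that, for each class and market, the class either captures little of the market when offered alone or has a threshold that is small relative to the market. In this regime, a relative shortfall equal to the conversion rate $\kappa$ is necessary and sufficient to guarantee nearly all of $\mathsf{opt}(\kappa)$. Against the overall optimum, the frontier is the line $\alpha+\rho=1$.

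*Arbitrary Product Classes.* With no assumption on the instance, we guarantee $\rho^*/8$. For fixed $\kappa$, we guarantee $(1-o(1))\rho^*$ as $\alpha\to0$ and as $\alpha\to1$. The last result uses the fact that the interference between two classes has a symmetric upper bound.

*Deterministic Assortments.* The frontier remains sharp with one assortment per market if the classes are small and the markets are small relative to the thresholds. If revenues depend only on the class, then a constant factor is attainable for every fixed $\alpha<1$ without either assumption.

**Related Literature:** The closest work is Zhu et al. (2025), whose model is our single-market case. El Housni, Feng and Topaloglu (2025) and Deng, Li and Liu (2026) constrain the ratios between the positive market shares under one multinomial logit model.

In assortment customization, a firm selects a limited number of products and then personalizes within the selection. El Housni and Topaloglu (2023) introduce this problem. Udwani (2025) gives a $(\frac12-\epsilon)$-approximation, and El Housni and Hennebelle (2026) give a $\frac12$-approximation. These models place no lower bounds on sales. Our linear program combines the sales-based formulation of Gallego, Ratliff and Shebalov (2015) with a class-level version of an inequality used by El Housni and Hennebelle (2026).

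Constraints of the form "zero or at least a minimum" also appear in assignment and matching (Krumke and Thielen 2013, Arulselvan et al. 2018) and in recommendation with departing providers (Mladenov et al. 2020, Huttenlocher et al. 2024). In those models, the platform assigns demand directly. In ours, the sales available to a product depend on the no-purchase probability left by the other products, and this dependence produces the frontier. We credit the general techniques that we borrow where we use them.

**Organization:** Section 2 gives the model, the complexity result and a linear programming bound. Section 3 attains the frontier for small classes. Section 4 treats arbitrary classes, and Section 5 treats deterministic assortments. Section 6 concludes. Appendix A proves the complexity result.

## 2. Problem Formulation and Complexity

The products $\mathcal N$ are partitioned into classes $\mathcal N^k$, indexed by $k\in\mathcal K=\{1,\dots,K\}$. Class $k$ has the threshold $\beta^k>0$. A customer belongs to market $j\in\mathcal J$ with probability $\lambda_j>0$. In market $j$, product $i$ has revenue $r_{ij}\ge0$ and preference weight $v_{ij}\ge0$. Facing assortment $S$, a customer in this market buys product $i$ with probability
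$$\phi_{ij}(S)=\frac{\mathbf 1(i\in S)\,v_{ij}}{1+\sum_{i'\in S}v_{i'j}}.$$
A zero weight means that the product does not sell in the market. All data and parameters are rational.

A *policy* specifies a distribution $h_j$ over assortments for each market. It is *deterministic* if every $h_j$ is a point mass. We write
$$x_{ij}=\sum_{S\subseteq\mathcal N}\phi_{ij}(S)\,h_j(S),\qquad x_j^k=\sum_{i\in\mathcal N^k}x_{ij},\qquad c_j=\sum_{i\in\mathcal N}x_{ij}.$$
We use the same superscript convention for class totals of other vectors. The revenue of the policy is $\sum_{i,j}\lambda_jr_{ij}x_{ij}$, and its *conversion rate* in market $j$ is $c_j$. The policy is *$\alpha$-feasible* if
$$\sum_{j\in\mathcal J}\lambda_jx_j^k\in\{0\}\cup[\alpha\beta^k,\infty)\qquad\forall\,k\in\mathcal K.$$

For $\kappa\in(0,1]$, let $\mathsf{opt}(\kappa)$ be the largest revenue of a 1-feasible policy with $c_j\le\kappa$ for all $j$. It equals the overall optimum $\mathsf{opt}(1)$ whenever some optimal policy has conversion rates at most $\kappa$.

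An *$(\alpha,\rho)$-approximation* is a polynomial-time algorithm that always returns an $\alpha$-feasible policy and earns at least $\rho\,\mathsf{opt}(\kappa)$ in expectation over its own coin flips. The bound $\kappa$ restricts only the benchmark. No $\rho>1$ is possible, as one product with a small weight and a much smaller threshold shows. The next theorem gives the other part of the upper bound $\rho^*$.

**Theorem 2.1 (Computational Complexity)** *Fix $\alpha\in(0,1)$, $\kappa\in(0,1]$ and $\epsilon,\delta_0>0$. Given an instance and a number $R>0$, it is NP-hard to distinguish between the following cases.*

*(Yes) Some deterministic 1-feasible policy with conversion rates at most $\kappa$ has revenue at least $R$.*

*(No) Every $\alpha$-feasible policy has revenue at most $(\frac{1-\alpha}{\kappa}+\epsilon)R$.*

*This holds even if all classes are singletons, all thresholds are equal, revenues do not depend on the market and all preference weights are at most $\delta_0$. On these instances, an $(\alpha,\rho)$-approximation with a constant $\rho>(1-\alpha)/\kappa$ implies $NP=RP$, and implies $P=NP$ if it uses no coin flips.*

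The proof is in Appendix A, and its idea is as follows. We arrange the products in levels. A product sells in the markets of its own level, and it also collects a small amount of demand from each of many markets of earlier levels. The latter demand is proportional to the no-purchase probability in those markets.

In the Yes case, all of this demand can be collected in a small hidden set of markets, which we leave nearly idle. In the No case, almost every product faces the average conversion rate of the earlier levels. The revenue of a level is then roughly bounded by its own conversion rate divided by that of the earlier levels. We connect the levels so that these ratios cannot average much more than one.

**Sales-Based Formulation:**

A vector $\boldsymbol x\ge0$ is the vector of purchase probabilities of some policy if and only if
$$x_{ij}\le v_{ij}(1-c_j)\qquad\forall\,i\in\mathcal N,\ j\in\mathcal J,\tag{1}$$
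and such a policy can be found in polynomial time (Topaloglu 2013, Gallego et al. 2015). We call these vectors *attainable*. It suffices to check (1) where $x_{ij}>0$. Decreasing entries preserves attainability.

With $c_j$ and $x_j^k$ denoting the sums defined above, consider the linear program
$$\begin{aligned}
\mathsf{lp}=\max_{\boldsymbol x,\boldsymbol y\ge0}\Big\{\sum_{i,j}\lambda_jr_{ij}x_{ij}\ :\ \ & c_j\le\kappa,\quad x_{ij}\le v_{ij}(1-c_j)\quad\forall\,i,j,\\
&x_{ij}\le v_{ij}(y^k-x_j^k)\quad\forall\,k,\ i\in\mathcal N^k,\ j,\\
&\sum_j\lambda_jx_j^k=\beta^ky^k\quad\forall\,k\Big\}.
\end{aligned}\tag{Sales-Based}$$

For a 1-feasible policy, define $y^k$ by the last constraint. Either class $k$ has no sales and $y^k=0$, or $y^k\ge1$ and the third constraint follows from (1). Therefore $\mathsf{lp}\ge\mathsf{opt}(\kappa)$.

In Sections 3 and 4, $(\boldsymbol x,\boldsymbol y)$ is an optimal solution to this program, and we discard the classes with $y^k=0$.

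## 3. Attaining the Frontier for Small Product Classes

We measure the size of the classes by
$$\delta=\max_{k\in\mathcal K,\,j\in\mathcal J}\ \min\Big\{\sum_{i\in\mathcal N^k}\phi_{ij}(\mathcal N^k),\ \frac{\beta^k}{\lambda_j}\Big\}.$$
We always have $\delta\le1$, and the instances in Theorem 2.1 have $\delta\le\delta_0$.

Adding the third constraint of the Sales-Based problem over $i\in\mathcal N^k$ bounds $x_j^k/y^k$ by the first term in the minimum. The last constraint bounds it by the second term. Thus,
$$x_j^k\le\delta\,y^k.\tag{2}$$

We use randomized rounding (Raghavan and Thompson 1987), followed by a deletion step. The main point is the scaling. We reserve a no-purchase probability of slightly more than $\alpha$ in every market, which leaves room for any sampled class to reach its relaxed threshold.

**Theorem 3.1 (Small Product Classes)** *Let $\alpha\in(0,1)$ and $\eta\in(0,\frac14]$. On instances with $\alpha\delta\le\eta^3(1-\alpha)$, there is an $(\alpha,(1-4\eta)\rho^*)$-approximation.*

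*Proof:* Set
$$a=\alpha\,(1+\eta(1-\alpha)),\qquad\rho=\min\Big\{1,\frac{1-a}{\kappa}\Big\},\qquad u_j=1-\rho c_j.$$
Since $1-a=(1-\alpha)(1-\eta\alpha)$, we have $\rho\ge(1-\eta)\rho^*$. Also, $u_j\ge1-\rho\kappa\ge a$. Define
$$p^k=\min\{1,\rho y^k/a\},\qquad z_{ij}=\rho x_{ij}/p^k\ \ (i\in\mathcal N^k),\qquad d^k=\sum_j\lambda_jz_j^k.$$
Then $d^k=\rho\beta^ky^k/p^k\ge a\beta^k$.

We claim that $z_{ij}\le v_{ij}u_j$. If $p^k=1$, then $z_{ij}\le x_{ij}\le v_{ij}(1-c_j)\le v_{ij}u_j$. If $p^k<1$, then $z_{ij}=ax_{ij}/y^k\le av_{ij}\le v_{ij}u_j$. In the second case, (2) also gives $z_j^k\le a\delta$.

Draw independent Bernoulli variables $I^k$ with means $p^k$, and let
$$\xi_j=\sum_k(I^k-p^k)\,z_j^k,\qquad\overline\xi^{\,k}=\frac1{d^k}\sum_j\lambda_jz_j^k\,\xi_j.$$
Keep class $k$ if $I^k=1$ and $\overline\xi^{\,k}\le\eta(1-\alpha)$. Return $\widehat x_{ij}=z_{ij}/(1+\xi_j)$ for products in kept classes, and $\widehat x_{ij}=0$ for all other products.

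First, we check feasibility. We have $1+\xi_j=u_j+\sum_kI^kz_j^k>0$. Hence $1-\sum_i\widehat x_{ij}\ge u_j/(1+\xi_j)$, and $\widehat{\boldsymbol x}$ is attainable by the claim. By Jensen's inequality, a kept class has market share
$$\sum_j\frac{\lambda_jz_j^k}{1+\xi_j}\ \ge\ \frac{d^k}{1+\overline\xi^{\,k}}\ \ge\ \frac{a\beta^k}{1+\eta(1-\alpha)}\ =\ \alpha\beta^k.$$

Second, we bound the revenue. Condition on $I^k=1$. The mean of $\xi_j$ is $(1-p^k)z_j^k\in[0,a\delta]$. Only the classes with $p^l<1$ contribute to its variance, which is therefore at most
$$a\delta\sum_lp^lz_j^l=a\delta\,\rho c_j\le a\delta\,(1-\alpha).$$
Using $a\delta\le\frac54\eta^3(1-\alpha)$, we obtain
$$\mathbb E[\xi_j^2\mid I^k=1]\le2\eta^3(1-\alpha)^2.$$
The same bound holds for $\overline\xi^{\,k}$, because it is a convex combination of the $\xi_j$. By Markov's inequality, class $k$ is deleted with conditional probability at most $2\eta$.

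Moreover, $\mathbb E[\,|\xi_j|\mid I^k=1]\le\eta$ and $1/(1+\xi_j)\ge1-|\xi_j|$. It follows that
$$\mathbb E[\widehat x_{ij}]\ge p^kz_{ij}(1-3\eta)=(1-3\eta)\rho\,x_{ij}\ge(1-4\eta)\rho^*x_{ij}.$$
Multiplying by $\lambda_jr_{ij}$ and adding completes the proof. ∎

Combining Theorems 2.1 and 3.1 gives our main result.

**Corollary 3.2 (Sharp Frontier)** *Fix $\alpha\in(0,1)$, $\kappa\in(0,1]$ and $\epsilon>0$. For all sufficiently small $\delta_0>0$, the instances with $\delta\le\delta_0$ admit an $(\alpha,\rho^*-\epsilon)$-approximation. Unless $NP=RP$, they do not admit an $(\alpha,\rho^*+\epsilon)$-approximation for any $\delta_0>0$.*

## 4. Guarantees for Arbitrary Product Classes

Since $\delta\le1$, Theorem 3.1 already gives $(1-o(1))\rho^*$ on all instances as $\alpha\to0$. For larger $\alpha$, one large class can push another below its threshold, so we need a different argument.

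**Theorem 4.1 (Arbitrary Product Classes)** *Let $\alpha\in(0,1)$ and $\kappa\in(0,1]$. The following hold on all instances.*

*(a) There is an $(\alpha,\rho^*/8)$-approximation.*

*(b) If $1/\eta\ge6$ is an integer and $(1-\alpha)/\kappa\le\eta^4$, then there is an $(\alpha,(1-6\eta)\rho^*)$-approximation. Its running time is polynomial for fixed $\alpha$ and $\eta$.*

**A Symmetric Bound on Interference:**

Write $\epsilon=1-\alpha$ and $\overline y^k=\min\{1,y^k\}$. In this section, let
$$s_{ij}=x_{ij}/\overline y^k\ \ (i\in\mathcal N^k),\qquad d^k=\sum_j\lambda_js_j^k,\qquad W^{kl}=\sum_j\lambda_js_j^ks_j^l.$$
The constraints of the Sales-Based problem give
$$s_{ij}\le v_{ij}(1-s_j^k),\qquad s_j^k\le1,\qquad d^k\ge\beta^k,\qquad\sum_l\overline y^ls_j^l\le\kappa.\tag{3}$$
The first inequality uses the second constraint if $y^k\ge1$ and the third constraint otherwise. Consequently,
$$W^{kl}=W^{lk}\le\min\{d^k,d^l\},\qquad\sum_l\overline y^lW^{kl}\le\kappa d^k.\tag{4}$$

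For $T\subseteq\mathcal K$, the *load* on class $k$ is $\sum_{l\in T\setminus\{k\}}W^{kl}$. We call $T$ *light* if every $k\in T$ has load at most $\epsilon d^k$. We also write $L_j^k(T)=\sum_{l\in T\setminus\{k\}}s_j^l$.

**Lemma 4.2 (Light Sets)** *Let $T$ be light. Set $\widehat x_{ij}=s_{ij}\,(1-L_j^k(T))^+$ for $i\in\mathcal N^k$ and $k\in T$, and set all other entries to zero. Then $\widehat{\boldsymbol x}$ is attainable and $\alpha$-feasible.*

*Proof:* Suppose that $\widehat x_{ij}>0$ with $i\in\mathcal N^k$, and let $t=1-L_j^k(T)>0$. Then
$$1-\sum_{i'}\widehat x_{i'j}\ \ge\ 1-L_j^k(T)-t\,s_j^k\ =\ t\,(1-s_j^k).$$
Thus (1) follows from (3). The market share of $k\in T$ is at least $d^k-\sum_{l\in T\setminus\{k\}}W^{kl}\ge\alpha d^k\ge\alpha\beta^k$. ∎

To prove part (b), we sample too many classes and split the sample into light sets. The splitting is a weighted form of the local search of Lovász (1966). We bound its running time with the shifting technique of Hochbaum and Maass (1985).

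*Proof of Theorem 4.1:* In both parts, we form $T_0$ by including each class $k$ independently with probability $\theta\overline y^k$, for some $\theta\in(0,1]$. By (3) and (4), conditional on $k\in T_0$, the mean of $L_j^k(T_0)$ is at most $\theta\kappa$ and the mean load on $k$ is at most $\theta\kappa d^k$.

(a) Take $\theta=\rho^*/4$, so that $\theta\kappa\le\epsilon/4$. Delete the classes whose load in $T_0$ exceeds $\epsilon d^k$, and apply Lemma 4.2 to the remaining light set. By Markov's inequality, a sampled class is deleted with probability at most $\frac14$. Hence
$$\mathbb E[\widehat x_{ij}]\ge\theta\,\overline y^ks_{ij}\,(1-\tfrac14-\theta\kappa)\ge\rho^*x_{ij}/8.$$

(b) Take $\theta=\eta$, and set
$$\epsilon'=(1-\eta)\epsilon,\qquad\mu=\frac{\eta\kappa}{\epsilon'}\ge\eta^{-3},\qquad q=\lfloor(1+\eta)\mu\rfloor+2\le(1+2\eta)\mu.$$
Define the truncated loads $\omega^{kl}=\min\{1,W^{kl}/(\epsilon'd^k)\}$. We make two rounds of deletions.

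First, delete $k\in T_0$ if $\sum_{l\in T_0\setminus\{k\}}\omega^{kl}>(1+\eta)\mu$. This sum has independent terms in $[0,1]$, and its mean and variance are at most $\mu$. By Chebyshev's inequality, a sampled class is deleted with probability at most $1/(\eta^2\mu)\le\eta$.

Second, let $\Gamma=K/(\eta\epsilon)$ and choose a uniform residue modulo $1/\eta$. Delete the classes for which $\lfloor\log_\Gamma d^k\rfloor$ has this residue. Each class is deleted in this round with probability $\eta$. The deleted ranges separate the survivors into *blocks*. Values of $d^k$ differ by a factor of at most $\Gamma^{1/\eta}$ within a block, and by more than $\Gamma$ across blocks.

We now place the survivors into $q$ parts, treating the blocks in decreasing order of $d^k$. Place the classes of the current block arbitrarily. While some class $k$ of this block has load above $\epsilon'd^k$ in its part, move it to a part where its truncated loads add up to at most $1-1/q$. Such a part exists because the total over all parts is at most $(1+\eta)\mu\le q-1$. In that part no term is truncated, so the new load is at most $(1-1/q)\epsilon'd^k$.

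To count the moves, consider the sum of $W^{kl}$ over the unordered pairs that share a part and have at least one member in the current block. By (4), this sum is at most $K^2$ times the largest $d^k$ in the block. By symmetry, moving class $k$ decreases it by at least $\epsilon'd^k/q$. Thus there are at most $K^2q\,\Gamma^{1/\eta}/\epsilon'$ moves per block.

When its block is finished, class $k$ has load at most $\epsilon'd^k$. By (4), later blocks add at most $Kd^k/\Gamma=\eta\epsilon d^k$. Hence all $q$ parts are light. Applying Lemma 4.2 to a uniformly chosen part gives
$$\mathbb E[\widehat x_{ij}]\ \ge\ \frac{\eta\,\overline y^ks_{ij}}{q}\,(1-2\eta-\eta\kappa)\ \ge\ \frac{(1-\eta)(1-3\eta)}{1+2\eta}\,\frac{\epsilon}{\kappa}\,x_{ij}\ \ge\ (1-6\eta)\rho^*x_{ij}.\qquad∎$$

## 5. Deterministic Assortments

The Yes case of Theorem 2.1 uses a deterministic policy, so the hardness also holds when both the algorithm and the benchmark must use deterministic assortments. We give two ways to convert our policies into deterministic ones. Both use the fact that removing products does not decrease the purchase probabilities of the remaining products.

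**Theorem 5.1 (Removing the Randomization)** *Given an $\alpha$-feasible policy with revenue $R$ and $\eta\in(0,1)$, we can compute a deterministic $(1-\eta)\alpha$-feasible policy in polynomial time with the following revenue.*

*(a) At least $(1-\eta)R$ in expectation, if $\lambda_j\le\eta^3\alpha\beta^k/4$ for all $j$ and $k$.*

*(b) At least $\eta R$, if there are numbers $r^k$ such that $r_{ij}=r^k$ for all $i\in\mathcal N^k$ and all $j$.*

*Proof:* (a) Sample one assortment from $h_j$ independently in each market. Then remove every class whose market share is below $(1-\eta)\alpha\beta^k$. The result is $(1-\eta)\alpha$-feasible.

Consider a class with market share $X\ge\alpha\beta^k$ under the given policy, and fix a market $j$. Every market has size at most $\eta^3X/4$. Before the removals, the sales of the class outside market $j$ therefore have mean at least $(1-\eta/2)X$ and variance at most $\eta^3X^2/4$. By Chebyshev's inequality, they reach $(1-\eta)X$ with probability at least $1-\eta$. This event is independent of the draw in market $j$, and it ensures that the class is retained. So the class keeps at least a $1-\eta$ fraction of its expected revenue in market $j$.

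(b) Let $T$ be the set of classes with positive market share. Then $\alpha\sum_{k\in T}r^k\beta^k\le R$. In each market, choose the assortment of largest revenue in the support of $h_j$. The total revenue is at least $R$, and only the classes in $T$ have sales. While some class has a positive market share below $(1-\eta)\alpha\beta^k$, remove it from all markets. This step loses at most $(1-\eta)\alpha r^k\beta^k$, so the total loss is at most $(1-\eta)R$. ∎

Apply Theorem 3.1 with $\alpha/(1-\eta)$ in place of $\alpha$, and then apply part (a). Since $\rho^*$ is continuous in $\alpha$, deterministic policies approach $\rho^*$ as both $\delta$ and $\max_j\lambda_j/\min_k\beta^k$ tend to zero.

Theorem 2.1 continues to hold in this regime. We can split every market in its construction into polynomially many identical smaller markets. This preserves the deterministic policy in the Yes case. It also preserves the No case, because any policy on the copies can be averaged into a policy on the original markets.

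Finally, part (b) and Theorem 4.1(a) give a constant factor with deterministic assortments for every fixed $\alpha<1$ whenever revenues depend only on the class.

## 6. Conclusions

When market shares accumulate over many markets, the revenue that can be guaranteed for small product classes is proportional to the permitted shortfall, until this shortfall reaches the conversion rate of the benchmark.

Three questions remain open. For large classes and intermediate values of $\alpha$, we determine the best guarantee only within a factor of eight. We give no guarantee for deterministic assortments when the markets are large and revenues vary within a class. Lastly, our hard instances have widely dispersed revenues, so better guarantees may be possible when revenues lie in a narrow range.

## References

Arora, S., C. Lund, R. Motwani, M. Sudan, M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM* **45**(3) 501–555.

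Arulselvan, A., Á. Cseh, M. Groß, D. F. Manlove, J. Matuschke. 2018. Matchings with lower quotas: Algorithms and complexity. *Algorithmica* **80** 185–208.

Deng, X., H. Li, C. Liu. 2026. Cardinality-constrained randomized assortments with balanced market share. arXiv:2609.35802.

Drucker, A. 2013. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory* **5**(3).

El Housni, O., Q. Feng, H. Topaloglu. 2025. Optimal selection with balanced market share: Static and dynamic assortment optimization. arXiv:2507.05606.

El Housni, O., U. Hennebelle. 2026. A unified framework for assortment optimization and matching under MNL choice. arXiv:2610.35389.

El Housni, O., H. Topaloglu. 2023. Joint assortment optimization and customization under a mixture of multinomial logit models: On the value of personalized assortments. *Operations Research* **71**(4) 1197–1215.

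Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* **45**(4) 634–652.

Gallego, G., R. Ratliff, S. Shebalov. 2015. A general attraction model and sales-based linear program for network revenue management under customer choice. *Operations Research* **63**(1) 212–232.

Håstad, J. 2001. Some optimal inapproximability results. *Journal of the ACM* **48**(4) 798–859.

Hochbaum, D. S., W. Maass. 1985. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* **32**(1) 130–136.

Huttenlocher, D., H. Li, L. Lyu, A. Ozdaglar, J. Siderius. 2024. Matching of users and creators in two-sided markets with departures. arXiv:2401.00313.

Krumke, S. O., C. Thielen. 2013. The generalized assignment problem with minimum quantities. *European Journal of Operational Research* **228**(1) 46–55.

Lovász, L. 1966. On decomposition of graphs. *Studia Scientiarum Mathematicarum Hungarica* **1** 237–238.

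Mladenov, M., E. Creager, O. Ben-Porat, K. Swersky, R. Zemel, C. Boutilier. 2020. Optimizing long-term social welfare in recommender systems: A constrained matching approach. *Proceedings of ICML*.

Moshkovitz, D. 2014. Parallel repetition from fortification. *Proceedings of FOCS*.

Raghavan, P., C. D. Thompson. 1987. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica* **7**(4) 365–374.

Raz, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing* **27**(3) 763–803.

Topaloglu, H. 2013. Joint stocking and product offer decisions under the multinomial logit model. *Production and Operations Management* **22**(5) 1182–1199.

Udwani, R. 2025. Submodular order functions and assortment optimization. *Management Science* **71**(1) 202–218.

Zhu, W., P. Rusmevichientong, H. Topaloglu. 2025. A unified framework to impose market share constraints for selected product classes: Randomized and deterministic assortments under the multinomial logit model. *Manufacturing & Service Operations Management* **28**(1) 172–192.

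## Appendix A: Proof of Theorem 2.1

For a distribution $\nu$ and a function $f$, we write $\nu(f)$ for the expectation of $f$. We use $\operatorname{avg}$ for a uniform average. The reduction rests on two lemmas, which we prove afterwards. The first supplies the hidden set of markets.

**Lemma A.1 (Hidden Set)** *Fix $\gamma,\eta\in(0,1)$. Suppose that we are given a finite set $\Omega$ with a positive distribution $\nu$, finite sets $G$ and $O$, and a distribution $\nu_{g,o}$ on $\Omega$ for each $(g,o)\in G\times O$. It is NP-hard to distinguish between the following cases, even when $1/\min_\omega\nu(\omega)$ is polynomially bounded.*

*(Yes) There are $\Omega^*\subseteq\Omega$ with $\nu(\Omega^*)=\gamma$ and choices $o(g)\in O$ such that $\nu_{g,o(g)}(\Omega^*)=1$ for all $g\in G$.*

*(No) For every $\psi:\Omega\to[0,1]$, we have $\operatorname{avg}_{g\in G}\max_{o\in O}|\nu_{g,o}(\psi)-\nu(\psi)|\le\eta$.*

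The second lemma specifies how the levels depend on each other.

**Lemma A.2 (Levels)** *For all $\gamma,\eta\in(0,1)$, there are an integer $L$, a set $\mathcal L\subseteq\{1,\dots,L\}$ with $|\mathcal L|\ge(1-\eta)L$, and rational distributions $Q_\ell$ on $\{1,\dots,\ell-1\}$ for $\ell\in\mathcal L$, such that*
$$\sum_{\ell\in\mathcal L}\frac{f_\ell}{Q_\ell(f)}\le(1+\eta)L\qquad\forall\,f\in[\gamma,1]^L.$$

**Construction of the Instance:**

We may assume that $\kappa<1$. For $\kappa=1$, use the construction with $\epsilon/2$ and a value of $\kappa$ close enough to one.

Choose a small constant $\gamma>0$, and apply both lemmas with $\eta=\gamma^3$. Define
$$B=\frac{(1-\gamma)\kappa}{1-\alpha(1-\gamma)^2},\qquad A=\alpha(1-\gamma)B,\qquad R=(1-\eta)LB.$$
These numbers satisfy $B=(1-\gamma)(\kappa+A)$, and $B\to\kappa/(1-\alpha)$ as $\gamma\to0$. Let $M$ be a large integer, specified below, and let $n_\ell=M^{L-\ell+1}$.

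For each $\ell\in\{1,\dots,L\}$, $\omega\in\Omega$ and $g\in G$, create a market $(\ell,\omega,g)$ of size $n_\ell\,\nu(\omega)$. We leave the sizes unnormalized. Dividing the sizes, the thresholds and $R$ by the total size gives an equivalent instance in which the sizes are probabilities.

For each $\ell\in\mathcal L$, $g\in G$ and $o\in O$, create $n_\ell$ identical products of *type* $(\ell,g,o)$. Each is its own class, with threshold $B$ and revenue $1/(n_\ell|G|)$. Its preference weights are as follows.

- In its *home* markets $(\ell,\omega,g)$, for $\omega\in\Omega$, the weight is $\dfrac{\kappa}{(1-\kappa)\,n_\ell}$.
- In its *away* markets $(\ell',\omega,g')$, for $\ell'<\ell$, $\omega\in\Omega$ and $g'\in G$, the weight is $\dfrac{A\,Q_\ell(\ell')\,\nu_{g,o}(\omega)}{|G|\,n_{\ell'}\,\nu(\omega)}$.
- In all other markets, the weight is zero.

For an away market, we thus have
$$\text{size}\times\text{weight}=A\,Q_\ell(\ell')\,\nu_{g,o}(\omega)/|G|.\tag{5}$$
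These quantities add up to $A$ over the away markets of a product.

In any market, the total weight of the products of later levels is at most $L|O|A/(M\min_\omega\nu(\omega))$. Choose $M$ so that this bound is at most $\min\{\gamma,\kappa,\delta_0\}$ and every home weight is at most $\delta_0$. A polynomially bounded $M$ suffices. Since $L$ is constant, the instance has polynomial size.

**The Yes Case:**

We use only the products of types $(\ell,g,o(g))$, which we call selected.

In a market $(\ell,\omega,g)$ with $\omega\notin\Omega^*$, offer the $n_\ell$ products of type $(\ell,g,o(g))$ if $\ell\in\mathcal L$, and offer nothing otherwise. The conversion rate is $\kappa$ or zero. Each selected product obtains home sales of $(1-\gamma)\kappa$.

In a market with $\omega\in\Omega^*$, offer all selected products of later levels. By the choice of $M$, the conversion rate is at most $\min\{\gamma,\kappa\}$. Since $\nu_{g,o(g)}$ is supported on $\Omega^*$, equation (5) shows that each selected product obtains away sales of at least $(1-\gamma)A$.

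Every selected product therefore sells at least $(1-\gamma)(\kappa+A)=B$. This deterministic policy is 1-feasible and has conversion rates at most $\kappa$. The products of each level in $\mathcal L$ earn at least $B$, so the total revenue is at least $R$.

**The No Case:**

Consider any $\alpha$-feasible policy, and let $c(\ell,\omega,g)$ denote its conversion rates. Define
$$c_\ell(\omega)=\operatorname{avg}_gc(\ell,\omega,g),\qquad f_\ell=\gamma+(1-\gamma)\,\nu(c_\ell).$$
Then $f_\ell\in[\gamma,1]$ and $f_\ell\ge\nu(c_\ell)$. Fix $\ell\in\mathcal L$, and let
$$\psi=\sum_{\ell'<\ell}Q_\ell(\ell')\,c_{\ell'},\qquad e_g=\max_o|\nu_{g,o}(\psi)-\nu(\psi)|.$$
Note that $\gamma+(1-\gamma)\nu(\psi)=Q_\ell(f)$. By Lemma A.1, $\operatorname{avg}_ge_g\le\eta$.

Consider a product of type $(\ell,g,o)$ with total sales $X>0$ and home sales $H$. Feasibility gives $X\ge\alpha B$, so $A\le(1-\gamma)X$. By (1) and (5), its away sales satisfy
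$$X-H\ \le\ A\,(1-\nu_{g,o}(\psi))\ \le\ (1-\gamma)X\,(1-\nu_{g,o}(\psi)).$$
Rearranging, and using that $t\mapsto1/t$ is $\gamma^{-2}$-Lipschitz on $[\gamma,1]$, we obtain
$$X\ \le\ \frac{H}{\gamma+(1-\gamma)\nu_{g,o}(\psi)}\ \le\ H\Big(\frac1{Q_\ell(f)}+\frac{e_g}{\gamma^2}\Big).\tag{6}$$
This bound also holds when $X=0$.

Let $C_g=\sum_\omega\nu(\omega)\,c(\ell,\omega,g)$, so that $C_g\le1$ and $\operatorname{avg}_gC_g=\nu(c_\ell)$. The home sales of all products of types $(\ell,g,o)$, $o\in O$, add up to at most $n_\ell C_g$. By (6), the revenue of the products of level $\ell$ is at most
$$\operatorname{avg}_g\,C_g\Big(\frac1{Q_\ell(f)}+\frac{e_g}{\gamma^2}\Big)\ \le\ \frac{f_\ell}{Q_\ell(f)}+\gamma.$$
By Lemma A.2, the total revenue is at most
$$(1+\eta+\gamma)L=\frac{1+\eta+\gamma}{(1-\eta)B}\,R.$$
As $\gamma\to0$, the coefficient of $R$ tends to $(1-\alpha)/\kappa$. A small enough $\gamma$ gives the stated gap.

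**Consequence for Algorithms:**

Suppose that there is an $(\alpha,\rho)$-approximation with $\rho>(1-\alpha)/\kappa$. Choose $\epsilon$ so that $\rho'=(1-\alpha)/\kappa+\epsilon<\rho$. In the No case, the revenue of its output never exceeds $\rho'R$. In the Yes case, its expected revenue is at least $\rho R$.

The first inequality in (6) holds in both cases, and it bounds the revenue of every $\alpha$-feasible policy by $L/\gamma$, a constant multiple of $R$. Thus, in the Yes case, the revenue exceeds $\rho'R$ with probability bounded away from zero. Repeating the algorithm gives $NP=RP$. If it uses no coin flips, then $P=NP$. ∎

**Proof of Lemma A.1:**

We use the hardness of label cover (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity). An instance is a bipartite graph $(U,V,E)$ that is regular on each side, with a map $\pi_e:\Sigma_U\to\Sigma_V$ on every edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. For every constant $s>0$, there are alphabets of constant size for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most an $s$ fraction of the edges.

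Our gadget combines three standard ideas: partition systems (Feige 1998), Fourier decoding (Håstad 2001), and tuples of vertices as samplers (as in Moshkovitz 2014).

Let $\zeta=\eta/3$ and $s=\gamma\zeta^3$. Take $\Omega=V\times\{0,1\}^{\Sigma_V}$. Under $\nu$, the vertex $v$ is uniform and the bits $(\chi_b:b\in\Sigma_V)$ are independent with mean $\gamma$.

For $u\in U$ and $a\in\Sigma_U$, define $\nu_{u,a}$ by choosing a uniform edge $e=(u,v)$ at $u$ and drawing the bits conditional on $\chi_{\pi_e(a)}=1$. With $t=\lceil\zeta^{-2}\rceil$, let $G=U^t$ and $O=\Sigma_U^t$. For $g=(u_1,\dots,u_t)$ and $o=(a_1,\dots,a_t)$, set $\nu_{g,o}=\operatorname{avg}_i\nu_{u_i,a_i}$. The construction has polynomial size.

Suppose that a labeling $\sigma$ satisfies all edges. Then $\Omega^*=\{(v,\chi):\chi_{\sigma(v)}=1\}$ and $o(g)=(\sigma(u_1),\dots,\sigma(u_t))$ give the Yes case.

Now suppose that every labeling satisfies at most an $s$ fraction of the edges, and fix $\psi:\Omega\to[0,1]$. Define
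$$\overline\psi(v)=\mathbb E[\psi(v,\chi)],\qquad D(v,b)=\mathbb E[\psi(v,\chi)\mid\chi_b=1]-\overline\psi(v)=\frac1\gamma\,\mathbb E[\psi(v,\chi)(\chi_b-\gamma)].$$
The functions $(\chi_b-\gamma)/\sqrt{\gamma(1-\gamma)}$ are orthonormal, so Bessel's inequality gives $\sum_bD(v,b)^2\le1/\gamma$. Hence the list $\{b:|D(v,b)|>\zeta\}$ has at most $1/(\gamma\zeta^2)$ elements.

For $u\in U$, let $\Delta_u=\max_a\operatorname{avg}_{e=(u,v)}|D(v,\pi_e(a))|$, and label $u$ with a maximizer $a_u$. Label each $v$ uniformly from its list, or arbitrarily if the list is empty. An edge with $|D(v,\pi_e(a_u))|>\zeta$ is satisfied with probability at least $\gamma\zeta^2$. Such edges therefore form at most an $s/(\gamma\zeta^2)=\zeta$ fraction of $E$. Since $|D|\le1$, we obtain $\operatorname{avg}_u\Delta_u\le2\zeta$.

Let $Y_u=\operatorname{avg}_{e=(u,v)}\overline\psi(v)\in[0,1]$. By regularity, $\operatorname{avg}_uY_u=\nu(\psi)$. For $g=(u_1,\dots,u_t)$, we have
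$$\max_o|\nu_{g,o}(\psi)-\nu(\psi)|\ \le\ \operatorname{avg}_i\Delta_{u_i}+\big|\operatorname{avg}_iY_{u_i}-\nu(\psi)\big|.$$
For uniform $g$, the vertices $u_i$ are independent and uniform. The right side then has mean at most $2\zeta+t^{-1/2}\le\eta$. ∎

**Proof of Lemma A.2:**

We use the fact that a bounded sequence cannot fluctuate much at most scales. Drucker (2013) uses a similar variance argument for sequence prediction.

Choose integers $m\ge4/(\gamma\eta)^2$ and $b\ge m/\eta$. Identify the $L=b^m$ levels with the strings in $\{0,\dots,b-1\}^m$, in lexicographic order. Let $\mathcal L$ be the strings with no zero digit. Then $|\mathcal L|\ge(1-m/b)L\ge(1-\eta)L$.

For a prefix $w$, let $F(w)$ be the average of $f$ over the strings that extend $w$. If the last digit of $w$ is nonzero, let $w^-$ be the prefix obtained by decreasing this digit by one. Write $\ell[d]$ for the first $d$ digits of $\ell$.

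For $\ell\in\mathcal L$, define $Q_\ell$ by choosing $d$ uniformly from $\{1,\dots,m\}$ and then choosing a uniform extension of $\ell[d]^-$. Every such string precedes $\ell$. By Jensen's inequality,
$$\frac1{Q_\ell(f)}\le\operatorname{avg}_d\frac1{F(\ell[d]^-)}.\tag{7}$$

Let $F_d=F(\ell[d])$ for a uniformly random string $\ell$. Then $F_0,\dots,F_m$ is a martingale in $[0,1]$, so $\sum_d\mathbb E(F_d-F_{d-1})^2\le1$. By the Cauchy–Schwarz inequality, $\operatorname{avg}_d\mathbb E|F_d-F_{d-1}|\le m^{-1/2}$.

Fix $d$, and let $w$ range over the prefixes of length $d$ with a nonzero last digit. Then
$$\frac1L\sum_{\ell\in\mathcal L}\frac{f_\ell}{F(\ell[d]^-)}\ \overset{(a)}{\le}\ \frac1{b^d}\sum_w\frac{F(w)}{F(w^-)}\ \overset{(b)}{\le}\ 1+\frac1{\gamma b^d}\sum_w|F(w)-F(w^-)|\ \overset{(c)}{\le}\ 1+\frac2\gamma\,\mathbb E|F_d-F_{d-1}|.$$
Here (a) extends the sum to all strings whose $d$th digit is nonzero, (b) uses $F\ge\gamma$, and (c) applies the triangle inequality through the common parent of $w$ and $w^-$. Averaging over $d$ and using (7), we obtain
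$$\frac1L\sum_{\ell\in\mathcal L}\frac{f_\ell}{Q_\ell(f)}\le1+\frac2{\gamma\sqrt m}\le1+\eta.\qquad∎$$
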